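\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}

\begin{document}

\title{\bf An Alexandrov-type theorem for planar liquid drops of moderate mass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study smooth critical points, at fixed area, of the perimeter of a planar set plus its Riesz energy with exponent $\alpha \in (0,2)$. For $\alpha \le 1$, which includes Coulombic repulsion, we prove that the disk is the only connected critical point for all masses up to, and somewhat beyond, the threshold at which splitting into two disks becomes favorable. No minimality, stability or perimeter bound is assumed, and holes are allowed. In three dimensions the corresponding statement is known to fail for all small masses. For $1<\alpha<2$ we obtain the same conclusion up to a smaller explicit mass. We also show that an equilibrium with convex components is connected, which removes the connectedness assumption in a narrower explicit range of parameters.
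\end{abstract}

\section{Introduction}\label{sec:intro}

The planar liquid drop model assigns to a set $\Omega \subset \RR^2$ of mass $|\Omega| = m$ the energy
\begin{align}\label{E}
E(\Omega) = P(\Omega) + V(\Omega), \qquad V(\Omega) := \int_\Omega\int_\Omega \frac{dx\,dy}{|x-y|^\alpha},
\end{align}
where $P$ is the perimeter and $\alpha \in (0,2)$. We call a non-empty bounded open set $\Omega$ with boundary of class $C^2$ an \emph{equilibrium} if it is a critical point of $E$ at fixed mass, that is, if for some $\mu \in \RR$
\begin{align}\label{EL0}
\kappa(x) + 2v(x) = \mu \quad \text{for all } x \in \partial\Omega, \qquad v(x) := \int_\Omega \frac{dy}{|x-y|^\alpha}.
\end{align}
Here $\kappa$ is the curvature, positive for a disk. Every disk is an equilibrium, and we ask for which masses there are no others.

The three-dimensional version of \eqref{E} with $\alpha=1$ is Gamow's model of the nucleus \cite{gamow}. Choksi and Peletier \cite{cp} conjectured that its minimizers are balls until it becomes favorable to split into two equal balls far apart, and that there are no minimizers afterwards. In the plane, splitting a disk in this way lowers the energy exactly when $m$ exceeds
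\begin{align}\label{mc1}
m_{c1} := \pi \eps_{c1}^{\frac{2}{3-\alpha}}, \qquad
\eps_{c1} := \frac{(\sqrt2-1)\,\Gamma(2-\frac\alpha2)\,\Gamma(3-\frac\alpha2)}{\pi\,(1-2^{\frac\alpha2-1})\,\Gamma(2-\alpha)}.
\end{align}
Kn\"upfer and Muratov \cite{km1} proved the planar analog of the conjecture for small $\alpha$, and Muratov and Zaleski \cite{mz} proved it for $\alpha \le 0.034$. Frank and Nam \cite{fn} showed that minimizers exist for $m \le m_{c1}$ and every $\alpha$. Recently the case $\alpha = 1$ was settled by Chodosh and Gianocca \cite{cg} in space, and by Luo and Wei \cite{lw} and Muratov \cite{mur} in the plane.

These results concern minimizers. In view of their narrow range of exponents, Muratov and Zaleski raised the possibility of a more complicated global bifurcation structure and called for non-perturbative methods. To describe that structure one needs to know all the solutions of \eqref{EL0}, including metastable shapes and the saddle points that govern fission in the theory of Bohr and Wheeler \cite{bw}. In three dimensions the set of solutions is rich. Non-spherical equilibria bifurcate from balls \cite{frank,dgm}, and del Pino, Frank and Musso \cite{dfm} constructed smooth connected non-spherical equilibria of every sufficiently small mass.

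Much less is known about uniqueness. The closest result is due to Goldman \cite{goldman}, who showed for $\alpha<1$ that a connected planar equilibrium is a disk if $m^{1/2}P(\Omega)^{2-\alpha}$ is small. This condition involves the perimeter, which for a general equilibrium cannot be estimated by comparing energies. Related perturbative results were obtained by Dipierro, Novaga and Valdinoci \cite{dnv} for the fractional perimeter, and by Julin \cite{julin} for stable equilibria with Newtonian repulsion.

Our main result requires only a bound on the mass, and for $\alpha\le1$ this bound lies above the splitting threshold. Set
\begin{align}\label{mstar}
m_* := \pi\eps_*^{\frac{2}{3-\alpha}}, \qquad
\eps_* := \begin{cases} \max\left\{\frac{11}{20}, \frac{1}{12\alpha}\right\}, & 0<\alpha\le1,\\[1mm]
\frac{1}{2\alpha}, & 1<\alpha<2. \end{cases}
\end{align}

\begin{thm}\label{t:main}
Let $\alpha\in(0,2)$. Every connected equilibrium of mass $m \le m_*$ is a disk. If $\alpha \le 1$, then $m_* > m_{c1}$.
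\end{thm}

Thus, for $\alpha \le 1$ no branch of smooth connected non-circular solutions, whether or not it is attached to the branch of disks, enters the region $m \le m_{c1}$. The shape of minimizers is a special case.

\begin{cor}\label{c:min}
Let $0<\alpha\le1$. For $m \le m_{c1}$ the disk is the unique minimizer of $E$ with mass $m$, up to translations and null sets. For $m_{c1}<m\le m_*$ there is no minimizer.
\end{cor}

Goldman \cite[Remark 1]{goldman} observed that the components of an equilibrium cannot be separated by a line, and left open whether more intricate disconnected equilibria exist. Our second theorem excludes them for small masses.

\begin{thm}\label{t:disc}
Let $\alpha \in (0,2)$. An equilibrium of any mass whose components are all convex is connected. Moreover, every equilibrium of mass $m$, connected or not, is a disk in each of the following cases:
\begin{enumerate}[(i)]
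\item $(m/\pi)^{\frac{3-\alpha}{2}} \le \frac{2-\alpha}{4\pi}$;
\item $\alpha \le \frac1{25}$ and $m \le m_{c1}$.
\end{enumerate}
\end{thm}

Some restriction on the mass is necessary. If an annulus has a small enough hole, then $v$ is larger on its inner circle than on its outer one, so a suitable dilate of it is an equilibrium (compare \cite{goldman}). A natural benchmark is the mass at which the disk becomes linearly unstable \cite{km1,ffmmm}. It is given by \eqref{mstar} with $\eps_*$ replaced by
\[
\eps_{c2} := \frac{3\,\Gamma(2-\frac\alpha2)\,\Gamma(3-\frac\alpha2)}{\pi\alpha\,\Gamma(3-\alpha)},
\]
and $\eps_*/\eps_{c2}$ is bounded away from zero uniformly in $\alpha\in(0,2)$. For $\alpha=1$ we have $\eps_{c1}\approx0.530$, $\eps_*=0.55$ and $\eps_{c2}=1.125$. We do not claim that $m_*$ is optimal. For $\alpha>1$ it falls short of $m_{c1}$, and we do not know whether connectedness can be dropped in the whole range of Theorem \ref{t:main}.

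As in \cite{km1,mz}, we first prove convexity and then roundness. Since no competitors are available, we evaluate \eqref{EL0} at points where the osculating circle stays on one side of the entire boundary. There the curvature controls the potential. A connected non-convex set has such a point with $\kappa\le0$, by the argument behind Kneser's proof of the four-vertex theorem \cite{kneser}. The equation then forces the potential at this point to be large, and so much of the mass lies nearby. But this makes $V(\Omega)$, and hence $\mu$, too large. For a convex set we use inscribed and circumscribed disks to bound the oscillation of $v$ by that of $\kappa$, with a constant for which \eqref{EL0} forces both to vanish. Estimates of a non-local term by the oscillation of the curvature were used in perturbative regimes in \cite{goldman,ms}. The treatment of several components adapts an argument of Connelly, Demaine and Rote \cite{cdr} from their solution of the carpenter's rule problem.

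In Sec.~\ref{sec:prelim} we rescale the problem and collect the geometric tools. Sec.~\ref{sec:bound} contains the main estimate, a lower bound for the curvature of an arbitrary equilibrium. Non-convex and disconnected equilibria are treated in Sec.~\ref{sec:nonex}, and convex ones in Sec.~\ref{sec:shape}. The theorems are proved in Sec.~\ref{sec:proof}. All numerical inequalities can be checked by hand.

\section{Preliminaries}\label{sec:prelim}

We dilate the set by the factor $\sqrt{\pi/m}$. From now on $|\Omega|=\pi$, and an equilibrium is a solution of
\begin{align}\label{EL}
\kappa + 2\eps v = \mu \quad\text{on }\partial\Omega, \qquad \eps := (m/\pi)^{\frac{3-\alpha}{2}}.
\end{align}
The condition $m\le m_*$ becomes $\eps\le\eps_*$. We write $\nu$ for the outer unit normal and set
\[
\beta := \frac\alpha2, \qquad \ell := \frac{P(\Omega)}{2\pi} \ge 1, \qquad N_x(r) := |\Omega\cap B_r(x)|.
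\]
By Fubini's theorem,
\begin{align}\label{layer}
v(x) = \alpha\int_0^\infty N_x(r)\, r^{-\alpha-1}\,dr \le \frac{2\pi}{2-\alpha},
\end{align}
since $N_x(r)\le\pi\min\{r^2,1\}$. The potential of the unit disk at a point of its boundary is
\begin{align}\label{vB}
v^B := \frac{1}{2-\alpha}\int_0^\pi (2\sin t)^{2-\alpha}\,dt = \frac{\pi\,\Gamma(2-\alpha)}{\Gamma^2(2-\beta)}.
\end{align}

\begin{lem}[Dilation identity]\label{l:dil}
Every equilibrium satisfies $\mu = \ell + \dfrac{(2-\beta)\eps}{\pi}\,V(\Omega)$.
\end{lem}

\begin{proof}
Integrate \eqref{EL} against $x\cdot\nu$. The three terms are the first variations of $P$, $\eps V$ and the area under dilations, so $P(\Omega)+(4-\alpha)\eps V(\Omega)=2\pi\mu$.
\end{proof}

\begin{lem}[Blaschke's rolling theorem \cite{blaschke,bs}]\label{l:roll}
Let $\Omega$ be a bounded convex open set with $C^2$ boundary and $0\le k\le\kappa\le K$. At each $x\in\partial\Omega$, the internally tangent disk of radius $1/K$ is contained in $\Omega$, and the one of radius $1/k$ (a half-plane if $k=0$) contains $\Omega$.
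\end{lem}

The next lemma is a variant of Kneser's theorem on supporting osculating circles \cite{kneser}; see also \cite{pz}. We include the classical bisection argument, since we need the sign of the curvature and have only $C^2$ regularity.

\begin{lem}[Exterior osculating disk]\label{l:osc}
Let $\Omega$ be a bounded connected open set with $C^2$ boundary which is not convex. Then there is $x\in\partial\Omega$ with $\kappa(x)\le0$ and
\begin{align}\label{osc}
2(z-x)\cdot\nu(x) \le |\kappa(x)|\,|z-x|^2 \qquad \text{for all } z\in\Omega.
\end{align}
\end{lem}

\begin{proof}
Call an open disk \emph{empty} if it does not meet $\Omega$. Call a closed arc $\gamma\subset\partial\Omega$ with endpoints $p\ne q$ a \emph{pocket} if $p$ and $q$ lie on the boundary of an empty disk $U$, and the bounded domain $W$ enclosed by $\gamma$ and the chord $[p,q]$ does not meet $\Omega$.

A pocket exists. Indeed, by Motzkin's theorem \cite[Sec.~1.2]{schneider} some point has two nearest points $p,q$ in the non-convex set $\overline\Omega$. This gives an empty disk $U$. Since $\Omega$ is connected, the component of $\RR^2\setminus\overline\Omega$ containing $U$ is bounded by a single curve. The chord $[p,q]$ divides this component into two domains, at least one of which is bounded.

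Given a pocket $\gamma$, let $y$ be its midpoint with respect to arclength. Near $y$ the sets $W$ and $\RR^2\setminus\overline\Omega$ coincide. The disks $B_\rho(y+\rho\nu(y))$ are empty for small $\rho$. They cannot all be empty, for then the normal ray from $y$ would start in the bounded set $W$ and meet neither $\gamma$ nor $[p,q]$. Let $U'$ be the largest empty one, and let $\rho$ be its radius. If $\kappa(y)=-1/\rho$, we take $x=y$ and are done. Otherwise $\kappa(y)>-1/\rho$, and by maximality $\partial U'$ contains a second point $y'$ of $\partial\Omega$.

We may choose $y'$ so that the open segment $(y,y')\subset U'$ misses $[p,q]$. If $U'=U$, take $y'=p$. If $U'\neq U$, let $f$ be the power of a point with respect to $\partial U$ minus its power with respect to $\partial U'$. This is a non-zero affine function with $f\le0$ at $p,q$ and $f\ge0$ at $y,y'$. A common point of the two segments would be interior to both, and so $f$ would vanish at all four endpoints. Then $p,q,y$ would be three distinct zeros of $f$ on the circle $\partial U$, which is impossible.

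Hence $(y,y')\subset W$ and $y'\in\gamma$. The subarc of $\gamma$ between $y$ and $y'$ is therefore a pocket of at most half the length. If this procedure never stops, we obtain nested pockets with endpoints $y_j,y_j'$ shrinking to a point $x$. By Taylor's formula the radii of the corresponding disks satisfy
\[
\frac1{\rho_j} = \frac{2(y_j'-y_j)\cdot\nu(y_j)}{|y_j'-y_j|^2} \to -\kappa(x).
\]
So $\kappa(x)\le0$, and \eqref{osc} is the limit of the inequalities $2(z-y_j)\cdot\nu(y_j)\le|z-y_j|^2/\rho_j$.
\end{proof}

\section{A lower bound for the curvature}\label{sec:bound}

The quantity
\begin{align}\label{R}
R(x) := \alpha\int_0^{\sqrt2}\Big(N_x(r)-\frac{\pi r^2}{2}\Big)_+ r^{-\alpha-1}\,dr
\end{align}
measures how much more mass $\Omega$ has near $x$ than a half-plane would. We show that the curvature of an equilibrium can be negative only to the extent that $R$ is positive.

\begin{prop}[Curvature bound]\label{p:curv}
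Let $\Omega$ be a connected equilibrium with $\eps\le\eps_*$. Then
\[
\kappa(x)+2\eps R(x)>0 \qquad\text{for all } x\in\partial\Omega.
\]
If $\alpha\le\frac1{25}$ and $\eps\le\frac{11}{20}$, then $\kappa+2\eps R>0.05$ on $\partial\Omega$ for every equilibrium, connected or not.
\end{prop}

By Lemma \ref{l:dil}, we need a lower bound for $V(\Omega)$. We split the kernel as
\[
r^{-\alpha} = G(r)+H(r^2), \qquad
H(q) := \begin{cases} 3^{-\beta}\big(1+\beta-\frac{\beta q}{3}\big), & q\le3,\\ q^{-\beta}, & q\ge3.\end{cases}
\]
Thus $H$ is the convex function obtained by continuing $q^{-\beta}$ along its tangent at $q=3$, and $G\ge0$ vanishes for $r\ge\sqrt3$. Write $V=V_G+V_H$ for the corresponding energies. The first part is controlled by the perimeter through a standard overlap estimate, which is also used in \cite[Lemma 2.1]{lw}.

\begin{lem}[Short range]\label{l:short}
We have
\[
V_G(\Omega) \ge \frac{\pi^2\,3^{1-\beta}\beta(1+\beta)}{2(1-\beta)} - \frac{16\pi\,3^{\frac32-\beta}\beta(1+\beta)}{15(3-2\beta)}\,\ell.
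\]
\end{lem}

\begin{proof}
For a unit vector $e$, slicing along lines parallel to $e$ gives $|\Omega\setminus(\Omega+re)|\le\frac r2\int_{\partial\Omega}|e\cdot\nu|$. Hence the mean of $|\Omega\cap(\Omega+re)|$ over all directions is at least $\pi-2\ell r$, and $V_G\ge2\pi\int_0^\infty G(r)(\pi-2\ell r)\,r\,dr$. It remains to insert
\[
\int_0^\infty G\,r\,dr = \frac{3^{1-\beta}\beta(1+\beta)}{4(1-\beta)}, \qquad
\int_0^\infty G\,r^2\,dr = \frac{4\cdot3^{\frac32-\beta}\beta(1+\beta)}{15(3-2\beta)}. \qedhere
\]
\end{proof}

The second part is estimated together with $v(x)$. Fix $x\in\partial\Omega$ and take it as the origin. Denote the mean over $\Omega$ by $\av{\cdot}$, and for $z\in\Omega$ put
\[
s(z) := \frac{N_x(|z|)}{\pi}, \qquad \eta(z) := \max\Big\{1,\frac{|z|^2}{2s(z)}\Big\}, \qquad \varphi := \eta^{-\beta}, \qquad M := \av{\varphi}.
\]
Since $N_x$ is continuous, $s$ is uniformly distributed in $(0,1)$ with respect to the normalized area of $\Omega$. For a half-disk centered at $x$ one has $|z|^2=2s(z)$. The weight $\varphi\in(0,1]$ discounts the mass that lies farther away than it would in that half-disk.

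\begin{lem}[Long range]\label{l:long}
We have
\begin{align}
v(x) &\le \pi2^{-\beta}\av{\varphi s^{-\beta}}+R(x), \label{vup}\\
V_H(\Omega) &\ge \pi^2 3^{-\beta}\Big[\big(1+\tfrac\beta3\big)M^2-\tfrac{4\beta}{3}M\av{\varphi\,(s-\tfrac12)}\Big]. \label{VH}
\end{align}
\end{lem}

\begin{proof}
Since $\varphi\,(2s)^{-\beta}=\min\{|z|^{-\alpha},(2s)^{-\beta}\}$, we can write
\[
|z|^{-\alpha} = \varphi\,(2s)^{-\beta}+\alpha\int_0^{\sqrt2}\chi_{\{|z|<r<\sqrt{2s(z)}\}}\,r^{-\alpha-1}\,dr.
\]
For fixed $r$, the condition in braces implies $r^2/2<s(z)\le N_x(r)/\pi$. This holds on a subset of $\Omega$ of area $(N_x(r)-\pi r^2/2)_+$, and \eqref{vup} follows.

Now let $z,z'\in\Omega$, and mark the values at $z'$ by primes. The function $H$ lies above its tangent at $q=3\eta\eta'\ge3$. Since $|z|^2\le2s\eta\eta'$ and $|z'|^2\le2s'\eta\eta'$, we get
\begin{align*}
H(|z-z'|^2) &\ge 3^{-\beta}\varphi\varphi'\Big(1+\beta-\frac{\beta|z-z'|^2}{3\eta\eta'}\Big)\\
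&\ge 3^{-\beta}\varphi\varphi'\Big(1+\beta-\frac{2\beta}{3}(s+s')+\frac{2\beta}{3}\,\frac{z\cdot z'}{\eta\eta'}\Big).
\end{align*}
The integral of the last term over $\Omega\times\Omega$ is a positive multiple of $|\av{\varphi z/\eta}|^2$. Dropping it gives \eqref{VH}.
\end{proof}

To combine these estimates, we introduce the constants
\begin{align*}
\theta &:= 2\alpha\eps\,\frac{(4-\alpha)(2+\alpha)\,3^{\frac{3-\alpha}{2}}}{15(3-\alpha)}, &
\Lambda &:= 2^{1-\beta}\pi\eps,\\
S &:= \frac{\beta}{1-\beta}\Big[\tfrac34(2-\beta)(1+\beta)\big(\tfrac23\big)^\beta-1\Big], &
Q &:= (2-\beta)\big(1+\tfrac\beta3\big)\big(\tfrac23\big)^\beta.
\end{align*}

\begin{lem}\label{l:Delta}
At every boundary point $x$ of any equilibrium,
\begin{align}\label{Delta}
\kappa(x)+2\eps R(x) \ge \Delta := (1-\theta)\ell-\Lambda\Big(M-\frac Q2M^2-S\Big).
\end{align}
\end{lem}

\begin{proof}
Put $b:=\frac{2\beta}{3}(2-\beta)(\frac23)^\beta M$, so that $0\le b\le2\beta$. Lemmas \ref{l:dil}, \ref{l:short} and \ref{l:long} give
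\[
\mu \ge (1-\theta)\ell+\Lambda\Big(S+\frac{\beta}{1-\beta}+\frac Q2M^2-b\av{\varphi\,(s-\tfrac12)}\Big)
\]
and $2\eps v(x)\le\Lambda\av{\varphi s^{-\beta}}+2\eps R(x)$. Subtracting and using \eqref{EL}, we find
\[
\kappa(x)+2\eps R(x) \ge \Delta+\Lambda\Big(\frac{\beta}{1-\beta}-\av{\varphi\,g(s)}\Big), \qquad g(s) := s^{-\beta}-1+b\,(s-\tfrac12).
\]
On $(0,1]$ we have $g(s)\ge\beta(1-s)+b(s-\frac12)\ge0$. As $\varphi\le1$, it follows that $\av{\varphi g(s)}\le\int_0^1g\,ds=\beta/(1-\beta)$.
\end{proof}

What is left is to estimate the constants.

\begin{lem}\label{l:const}
If $\alpha\le1$ and $w:=1-\alpha$, then
\begin{align}\label{small}
\theta\le1.8\,\alpha\eps\,(1+0.07w), \qquad \frac1{2Q}\le\frac14+\frac\beta5, \qquad S\ge0.44\beta+0.6\beta^2.
\end{align}
If $1<\alpha<2$, then $\theta\le2\alpha\eps$ and $S>\frac{1}{2Q}$.
\end{lem}

\begin{proof}
For $\alpha\le1$ we have $\theta=1.8\,\alpha\eps\cdot3^{w/2}(1-w^2/9)/(1+w/2)$. The logarithm of the factor after $1.8\,\alpha\eps$ is at most $\frac12(\log3-1)w+(\frac18-\frac19)w^2\le0.064w$, and $e^{0.064w}\le1+0.07w$. For $\alpha>1$ put $t:=3-\alpha\in(1,2)$. By convexity $3^{t/2}\le(5t+2)/4$, and so
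\[
\frac{\theta}{2\alpha\eps} \le \frac{(1+t)(5-t)(5t+2)}{60t} = 1-\frac{t(5t^2-18t+27)-10}{60t}<1,
\]
because $5t^2-18t+27\ge10.8$.

The function $Q$ is log-concave in $\beta$, so $1/(2Q)$ is convex. Its values at $\beta=0,\frac12,1$ are $\frac14$, $\frac{\sqrt6}{7}<\frac7{20}$ and $\frac9{16}$. This gives the second inequality in \eqref{small}, as well as
\begin{align}\label{Qbig}
\frac1{2Q}<\frac7{20}+\frac{17}{40}\Big(\beta-\frac12\Big) \qquad\text{for }\tfrac12\le\beta<1.
\end{align}

Finally, let $u:=1-\beta$ and write $(3/2)^u=1+cu$. Here $c$ increases with $u$, so $c\ge\log\frac32>0.4$ always, and $c\ge\sqrt6-2>0.44$ if $u\ge\frac12$. We have
\[
S = \frac\beta u\Big[\Big(1+\frac{u\beta}{2}\Big)(1+cu)-1\Big] = c\beta+\frac{\beta^2}{2}(1+cu),
\]
which proves the last inequality in \eqref{small}. For $\beta\ge\frac12$ we get $S\ge0.4\beta+0.7\beta^2-0.2\beta^3$. This polynomial equals $\frac7{20}$ at $\beta=\frac12$ and has slope at least $0.8$ on $[\frac12,1]$. Hence $S>1/(2Q)$ by \eqref{Qbig}.
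\end{proof}

\begin{proof}[Proof of Proposition \ref{p:curv}]
We bound $\Delta$ from below. If $\theta\le1$, then $\ell\ge1$ and $M-\frac Q2M^2\le\frac1{2Q}$ yield
\begin{align}\label{D2}
\Delta\ge1-\theta-\Lambda\Big(\frac1{2Q}-S\Big).
\end{align}

\emph{Case 1: $1<\alpha<2$ and $\eps\le\frac1{2\alpha}$.} Here $\theta\le1$ and $\Delta>0$ by Lemma \ref{l:const} and \eqref{D2}.

\emph{Case 2: $\alpha\le1$ and $\eps\le\frac{11}{20}$.} By \eqref{small},
\begin{align*}
1-\theta &\ge 1-0.99(1-w)(1+0.07w) \ge 0.01+0.92w+0.069w^2,\\
\frac1{2Q}-S &\le 0.25-0.12\alpha-0.15\alpha^2 \le w\,(0.25+0.13\alpha).
\end{align*}
By convexity $\Lambda\le1.1\pi(1-0.29\alpha)$. Also $(1-0.29\alpha)(0.25+0.13\alpha)\le0.272$ and $1.1\pi\cdot0.272<0.94$. Thus \eqref{D2} gives
\[
\Delta\ge0.01-0.02w+0.069w^2>0.
\]
Connectedness was not used, and the last polynomial exceeds $0.05$ for $w\ge0.96$. This also proves the second statement of the proposition.

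\emph{Case 3: $\alpha\le1$ and $\eps\le\frac1{12\alpha}$.} Since $\Omega$ is connected, $|z|\le\frac12P(\Omega)=\pi\ell$ in $\Omega$. Therefore
\[
\varphi\ge\Big(\frac{2s}{\pi^2\ell^2}\Big)^\beta\ge1+\beta\log\frac{2s}{\pi^2\ell^2}, \qquad\text{and so}\qquad 1-M\le\alpha\,(1.3+\log\ell).
\]
From \eqref{small} we have $1-Q/2\le0.8\beta$, $S\ge0.44\beta$ and $\theta\le1.93\alpha\eps$. Hence
\[
M-\frac Q2M^2-S = M(1-M)+\Big(1-\frac Q2\Big)M^2-S \le \alpha\,(1.48+\log\ell)\le1.48\,\alpha\ell.
\]
As $\Lambda\le2\pi\eps$, we conclude from \eqref{Delta} that $\Delta\ge(1-11.3\,\alpha\eps)\ell>0$.
\end{proof}

\section{Nonexistence of non-convex and disconnected equilibria}\label{sec:nonex}

\begin{prop}[Convexity]\label{p:convex}
A connected equilibrium with $\eps\le\eps_*$ is convex.
\end{prop}

\begin{proof}
Suppose not, and let $x$ be the point given by Lemma \ref{l:osc}. By \eqref{osc}, the set $\Omega\cap\partial B_r(x)$ has angular measure at most
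\[
\pi+2\arcsin\big(\min\{1,\tfrac12|\kappa(x)|r\}\big)\le\pi+\tfrac\pi2|\kappa(x)|r.
\]
Hence $N_x(r)\le\frac\pi2r^2+\frac\pi6|\kappa(x)|r^3$. We have $\alpha\eps\le\frac{11}{20}$, and $2^{t/2}/t\le\sqrt2$ for $t\in[1,3]$. So \eqref{R} gives
\[
2\eps R(x)\le\frac{\pi\alpha\eps}{3}\,\frac{2^{\frac{3-\alpha}{2}}}{3-\alpha}\,|\kappa(x)|\le0.82\,|\kappa(x)|.
\]
Since $\kappa(x)\le0$, this contradicts Proposition \ref{p:curv}.
\end{proof}

We next consider several convex drops. It may happen that no line separates them into two groups, so the translation argument of \cite{goldman} does not apply. We use instead the Airy stress function of the repulsive forces. The proof is a continuous version of the Maxwell--Cremona argument in \cite{cdr}.

\begin{prop}[Connectedness]\label{p:conn}
For any $\eps>0$, an equilibrium whose components are all convex is connected.
\end{prop}

\begin{proof}
Suppose that the components are $\Omega_1,\dots,\Omega_n$ with $n\ge2$. Their closures are disjoint. Let $u_j$ be the potential of $\Omega\setminus\Omega_j$, and let $X$ be an infinitesimal rigid motion. The perimeter, area and self-energy of $\Omega_j$ are invariant under rigid motions. Integrating \eqref{EL} against $X\cdot\nu$ over $\partial\Omega_j$ therefore leaves only
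\begin{align}\label{force}
0=\int_{\partial\Omega_j}u_j\,X\cdot\nu=\int_{\Omega_j}X\cdot\nabla u_j\,dx.
\end{align}
Define a compactly supported measure with values in the positive semidefinite matrices by
\[
T^0 := \frac\alpha2\sum_{i\ne j}\int_{\Omega_i}\int_{\Omega_j}\int_0^1\frac{(y-z)\otimes(y-z)}{|y-z|^{\alpha+2}}\,\delta_{ty+(1-t)z}\,dt\,dz\,dy.
\]
Testing with the gradient of a vector field and integrating in $t$ shows that $\operatorname{div}T^0=\sum_j\chi_{\Omega_j}\nabla u_j$.

Choose $\rho>0$ so that the closed $3\rho$-neighborhoods of the components are disjoint. For $0<t\le3\rho$ the open set $W_t:=\{\operatorname{dist}(\cdot,\Omega)>t\}$ is the complement of $n$ disjoint convex bodies, and is connected. Let $T$ be the convolution of $T^0$ with a non-negative radial mollifier supported in $B_\rho(0)$, and let $f:=\operatorname{div}T$. Every segment joining two components passes through $W_{3\rho}$, so $T\not\equiv0$ in $W_{2\rho}$.

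The forms $\omega_1:=T_{22}\,dx_1-T_{12}\,dx_2$, $\omega_2:=T_{11}\,dx_2-T_{12}\,dx_1$ and $\omega_0:=x_1\omega_1+x_2\omega_2$ satisfy
\[
d\omega_1=-f_2\,dx, \qquad d\omega_2=f_1\,dx, \qquad d\omega_0=(x_2f_1-x_1f_2)\,dx,
\]
where $dx=dx_1\wedge dx_2$. They are closed in $W_\rho$. Mollification preserves affine functions, so by \eqref{force} and Stokes' theorem their periods around each component vanish. Thus $\omega_i=dA_i$ in $W_\rho$ for some functions $A_i$, and $\Phi:=x_1A_1+x_2A_2-A_0$ satisfies
\[
D^2\Phi=\begin{pmatrix}T_{22}&-T_{12}\\-T_{12}&T_{11}\end{pmatrix}\ge0 \qquad\text{in }W_\rho.
\]
After subtracting an affine function, we may assume that $\Phi=0$ outside a large disk.

Suppose that the maximum of $\Phi$ over $\overline W_{2\rho}$ is positive, and let $y$ be a maximum point farthest from the origin. Since the components are convex, $y$ is the midpoint of a short segment contained in $\overline W_{2\rho}$. On this segment $\Phi$ is convex, hence constant, which contradicts the choice of $y$. So $\Phi\le0$ in $W_{2\rho}$. Being subharmonic and zero near infinity, $\Phi$ vanishes in $W_{2\rho}$ by the strong maximum principle. Then $T\equiv0$ there, a contradiction.
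\end{proof}

\section{Shape of convex equilibria}\label{sec:shape}

In this section $\Omega$ is any convex open set of area $\pi$ with $C^2$ boundary, and
\[
k:=\min_{\partial\Omega}\kappa, \qquad K:=\max_{\partial\Omega}\kappa.
\]
Comparing areas in Lemma \ref{l:roll} gives $0\le k\le1\le K$. We estimate $v$ on $\partial\Omega$ linearly in $k$ and $K$, with the constant
\[
C(\alpha):=\begin{cases}0.9\,\alpha e^{1-\alpha}, & 0<\alpha\le1,\\ 0.9^{2-\alpha}\,\alpha, & 1<\alpha<2.\end{cases}
\]
It is enough to compute at three exponents. Indeed, for $h\ge0$ and $\alpha\in[0,2]$ let $J_\alpha[h]:=\int_0^\infty h(r)\,r^{-\alpha-1}\,dr$. By H\"older's inequality $J_\alpha$ is log-convex in $\alpha$, so for any $A\ge0$
\begin{align}\label{interp}
J_0\le0.9\,eA,\quad J_1\le0.9A,\quad J_2\le A \qquad\Longrightarrow\qquad \alpha J_\alpha\le C(\alpha)A \quad\text{for } \alpha\in(0,2).
\end{align}

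\begin{lem}[Upper bound on the potential]\label{l:up}
For all $x\in\partial\Omega$ we have $v(x)\le v^B+C(\alpha)(1-k)$.
\end{lem}

\begin{proof}
By Lemma \ref{l:roll}, for $r\le2$ the angular measure of $\Omega\cap\partial B_r(x)$ is at most $2\arccos(kr/2)$. Hence
\[
v(x)\le\pi2^{-\alpha}+\int_0^2(r^{-\alpha}-2^{-\alpha})\,2r\arccos\frac{kr}{2}\,dr,
\]
and for $k=1$ the right-hand side equals $v^B$. Since $\arccos$ is concave on $[0,1]$, we have $\arccos(kt)-\arccos t\le(1-k)t/\sqrt{1-t^2}$. Therefore
\[
v(x)-v^B\le(1-k)\int_0^2\frac{(r^{-\alpha}-2^{-\alpha})\,r^2}{\sqrt{1-r^2/4}}\,dr=(1-k)\,\alpha J_\alpha[h],
\]
where $h(r):=\int_0^rt^2(1-t^2/4)^{-1/2}\,dt$ for $r<2$ and $h(r):=0$ otherwise. The substitution $r=2\sin t$ gives $J_1=4-\pi$ and $J_2=\pi/4$. Also $J_0\le2J_1$, as $h$ is supported in $[0,2]$. Now apply \eqref{interp} with $A=1$.
\end{proof}

\begin{lem}[Lower bound on the potential]\label{l:low}
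For all $y\in\partial\Omega$ we have $v(y)\ge v^B-C(\alpha)(K-1)$.
\end{lem}

\begin{proof}
Let $a:=1/K$. Denote by $n_a(r)$ the area of the part of a disk of radius $a$ lying within distance $r$ of one of its boundary points. We claim that
\begin{align}\label{stadium}
N_y(r)\ge\Psi(r):=n_a(r)+\min\{2a(r-2a)_+,\ \pi(1-a^2)\}.
\end{align}
By Lemma \ref{l:roll}, $\Omega$ contains a disk $B_a(c)$ tangent at $y$. This proves \eqref{stadium} for $r\le2a$. The claim is also clear if $\Omega\subset B_r(y)$. In the remaining case there is a boundary point at distance at least $r$ from $y$, and its tangent disk $B_a(c')\subset\Omega$ satisfies $|c'-c|\ge r-2a$. Move $B_a(c)$ a distance $r-2a$ towards $B_a(c')$. By convexity it sweeps out a subset of $\Omega\cap B_r(y)$, of area $\pi a^2+2a(r-2a)$. This proves the claim.

The same argument applies to the unit disk, so $h:=n_1-\Psi\ge0$. With $D:=2a+\pi(1-a^2)/(2a)$, formula \eqref{layer} yields
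\[
v^B-v(y)\le\alpha J_\alpha[h]=(1-a^{2-\alpha})\,v^B-2a\int_{2a}^Dr^{-\alpha}\,dr.
\]
The function $h$ has compact support and is $O(r^3)$ at the origin, so $J_\alpha$ is continuous on $[0,2]$. Put $Z:=D/(2a)=1+\frac\pi4(K^2-1)$. Using \eqref{vB}, and taking limits at $\alpha=0$ and $\alpha=2$, we obtain
\begin{gather*}
J_0=\pi a^2\log a+2a\int_{2a}^D\log r\,dr,\\
KJ_1=4(K-1)-2\log Z, \qquad 2J_2=\pi\log K-1+\frac1Z.
\end{gather*}
We check the hypotheses of \eqref{interp} with $A=K-1$.

For $J_0$, the midpoint of $[2a,D]$ is at most $a+1/a$. From $\log r\le r/e$ and $\log a\le a-1$ we get
\[
J_0\le\frac\pi e(K-1)\big(1+a+a^2-(e-1)a^3\big)\le\frac{2\pi}{e}(K-1)\le0.9\,e\,(K-1),
\]
where we used $a+a^2-a^3\le1$.

For $J_1$, the function $0.9K(K-1)-KJ_1$ vanishes at $K=1$. Since $\frac4\pi-1<0.28$, its derivative at $K=1+t$, $t\ge0$, is at least
\[
1.8K-4.9+\frac{4K}{K^2+0.28}=\frac{1.8t^3+0.5t^2+0.104t+0.032}{K^2+0.28}>0.
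\]
Hence $J_1\le0.9(K-1)$.

Finally, $2J_2$ vanishes at $K=1$. Since $Z\le K^2$, its derivative is
\[
\frac\pi K-\frac{\pi K}{2Z^2}\le\pi\Big(\frac1K-\frac1{2K^3}\Big)\le\pi\Big(\frac23\Big)^{3/2}<2.
\]
Hence $J_2\le K-1$, and \eqref{interp} completes the proof.
\end{proof}

\begin{prop}[Convex equilibria are disks]\label{p:disk}
A convex equilibrium with $\eps\le\eps_*$ is a disk.
\end{prop}

\begin{proof}
Choose $x,y\in\partial\Omega$ with $\kappa(x)=k$ and $\kappa(y)=K$. By \eqref{EL} and Lemmas \ref{l:up} and \ref{l:low},
\[
K-k=2\eps\big(v(x)-v(y)\big)\le2\eps\,C(\alpha)\,(K-k).
\]
For $\alpha\le1$ we have $\alpha e^{1-\alpha}\le1$, and so $2\eps_*C(\alpha)\le\max\{0.99,\ 0.15e\}<1$. For $\alpha>1$ we have $2\eps_*C(\alpha)=0.9^{2-\alpha}<1$. Thus $K=k$, and $\partial\Omega$ is a circle.
\end{proof}

\section{Proof of the main theorems}\label{sec:proof}

It remains to locate the splitting threshold.

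\begin{lem}\label{l:ec1}
For $0<\alpha\le1$ we have $\eps_{c1}<\frac{11}{20}$.
\end{lem}

\begin{proof}
Let $F(\beta):=\log\eps_{c1}$. By \eqref{mc1}, up to an additive constant
\[
F(\beta)=\log(2-\beta)+2\log\Gamma(2-\beta)-\log\Gamma(3-2\beta)-\log\frac{1-2^{\beta-1}}{1-\beta}.
\]
The last quotient is a multiple of $\int_0^12^{(\beta-1)t}\,dt$, and so is log-convex. Let $\psi$ be the digamma function. The duplication formula $4\psi'(2t)=\psi'(t)+\psi'(t+\frac12)$ and the convexity of $\psi'$ give
\[
F''(\beta)\le-\frac{1}{(2-\beta)^2}-\big[\psi'(\tfrac32-\beta)-\psi'(2-\beta)\big]\le-\frac14-\Big(\frac{\pi^2}{3}-3\Big)<-\frac12.
\]
Moreover, $e^{F(0)}=4(\sqrt2-1)/\pi<0.528$ and $F'(0)=\log2-\frac12$. Hence
\[
F(\beta)-F(0)\le F'(0)\beta-\tfrac14\beta^2\le F'(0)^2<0.038,
\]
and $\eps_{c1}<0.528\,e^{0.038}<0.55$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
A connected equilibrium with $\eps\le\eps_*$ is convex by Proposition \ref{p:convex}, and is then a disk by Proposition \ref{p:disk}. The inequality $m_*>m_{c1}$ for $\alpha\le1$ follows from Lemma \ref{l:ec1}.
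\end{proof}

\begin{proof}[Proof of Corollary \ref{c:min}]
Up to a null set, every minimizer is a connected equilibrium by \cite[Proposition 2.1]{km1} and \cite[Proposition 2.1]{km2}. For $m\le m_*$ it is therefore a disk. A minimizer exists for $m\le m_{c1}$ by \cite[Theorem 1]{fn}. For $m>m_{c1}$, two sufficiently distant disks of mass $m/2$ have less energy than one disk of mass $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:disc}]
The first statement is Proposition \ref{p:conn}. In both remaining cases $\eps\le\eps_*$, and it suffices to show that $\kappa>0$ on $\partial\Omega$. Indeed, each component is then convex by Lemma \ref{l:osc}, the set is connected by Proposition \ref{p:conn}, and it is a disk by Proposition \ref{p:disk}.

In case (i), Lemma \ref{l:dil} gives $\mu>1$, while $2\eps v\le1$ by \eqref{layer}. So $\kappa>0$.

In case (ii), we have $\eps\le\frac{11}{20}$ by Lemma \ref{l:ec1}, and $\beta\le0.02$. Inserting $N_x(r)\le\pi\min\{r^2,1\}$ into \eqref{R}, we find
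\[
2\eps R(x)\le2\pi\eps\,\frac{1-2^{-\beta}}{1-\beta}\le1.1\pi\,\frac{\beta\log2}{1-\beta}<0.05.
\]
The second statement of Proposition \ref{p:curv} now gives $\kappa>0$.
\end{proof}

\end{document}
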